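# What Anchors Can See: A Sharp Threshold for the Universality of Invariant Slice Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate for a boundary-value problem should ignore how the problem is written down, and it should ignore nothing else. ISLA (Sharpe, 2026) meets the first requirement by describing each boundary cell through its distances and angles to weighted means called anchors. We determine exactly what this description loses. At any size, ISLA sees a boundary only through its average over the rotations and reflections that fix the global directions and all attainable anchors, and it recovers all of that average. The consequences depend on the number $c$ of dimensions that the global directions leave free. If $c\le1$, ISLA is universal on all boundaries, symmetric ones included. If $c=2$, as in a three-dimensional flow with one inflow direction, it still identifies every connected real-analytic surface, and six blocks are universal in mean square on such surfaces. Smoothness is not enough: there are two smooth coils such that every network has a relative $L^2$ error above 99% for the Laplace flux on one of them. If $c=3$, the same failure occurs on analytic surfaces. We also characterize the interior form, whose boundary read recovers every connected analytic surface in $\mathbb R^3$ without any global direction.

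## 1 Introduction

Slice attention lets the cells of a large mesh exchange information at linear cost. ISLA (Sharpe, 2026) makes this exchange equivariant. Each slice computes a mean position and a mean normal, its *anchor*, and a cell learns where it is only from its relations to the anchors. Sharpe proves invariance and consistency under remeshing, and explicitly makes no claim of universality.

There is a reason for doubt. The anchors of a propeller in axial flow all lie on its axis, so no cell is told its azimuth. Existing completeness theorems do not say whether this matters. They exclude degenerate inputs or use all pairs of points (Section 6). Yet rotors, wheels and finned bodies are symmetric by design.

We ask which boundaries can be recovered from their anchors. The answer rests on three observations.

1. Anchors that are confined to a subspace reveal exactly the average of the boundary around that subspace.
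2. Anchors are confined to a hyperplane only if it is a mirror plane, in which case averaging loses nothing.
3. Averaging around an axis erases the azimuth, but the normals retain its derivative. On a connected analytic surface this is enough to restore it.

**Contributions.** First, we characterize the closure of ISLA's function class, with no genericity assumption (Theorems 1 and 3). Second, we find the exact number of global directions needed for universality, and show that analytic surfaces need exactly one fewer (Theorem 2). Third, we show that below these thresholds the error on Laplace's equation can be as large as that of predicting zero (Theorem 4). The table shows which connected surfaces in $\mathbb R^3$ each form identifies.

| Independent directions | Surface form | Interior form |
|---|---|---|
| two or three | all | all |
| one | all analytic, not all smooth | all analytic, not all smooth |
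| none | not all analytic | all analytic, not all smooth |

## 2 What an Anchor Can Reach

**Setting.** Fix $d\ge2$ and unit global directions $g_1,\dots,g_K$, with $K\ge0$. Let $G$ be their span and $c=d-\dim G$. Since ISLA is equivariant, we hold the directions fixed, put the centroid at the origin, and measure lengths in ISLA's unit $L$. There is one boundary condition, without boundary data.

A *case* is a probability measure $\mu$ on pairs $z=(x,n)\in\mathbb R^d\times S^{d-1}$ with $\mathbb E x=0$, where $\mathbb E$ is the mean under $\mu$. A mesh gives a case when its cells are weighted by measure. A *surface* is a compact embedded $C^\infty$ hypersurface without boundary. We identify it with the case given by its outward normal and normalized area.

All positions lie in a ball of arbitrary fixed radius. A *token* is a pair $(\mu,z)$. With weak convergence of measures, the tokens form a compact metrizable space $X$.

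**Averages.** For a subspace $V$, let $O_V$ be the group of orthogonal maps that fix $V$ pointwise, and let
$$\mu^V=\int_{O_V}R\mu\,dR$$
be the Haar average of $\mu$. Put $H=O_G$. Two cases or tokens are *congruent* if an element of $H$ maps one to the other. A function is *invariant* if it agrees on congruent arguments.

**The anchor space.** Call $V\supseteq G$ *balanced* for $\mu$ if
$$\mathbb E[fx]\in V\quad\text{and}\quad\mathbb E[fn]\in V\qquad\text{for every continuous $O_V$-invariant }f(z).\tag{1}$$
The whole space is balanced. So is the intersection of two balanced subspaces, because an $O_{V\cap V'}$-invariant function is invariant under both $O_V$ and $O_{V'}$. Hence there is a smallest balanced subspace, the *anchor space* $V(\mu)$.

A symmetry $R\in H$ of $\mu$ fixes the two means in (1) for every $H$-invariant $f$. Therefore
$$V(\mu)=G\quad\text{if some $R\in H$ preserves $\mu$ and fixes no vector outside $G$.}\tag{2}$$

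**Views.** With $V=V(\mu)$, the *view* of a case is $(V,\mu^V)$, and the view of a token is $(V,\mu^V,z)$. Views related by an element of $H$ count as equal.

## 3 The Networks

We use Algorithm 1 of Sharpe (2026) in exact arithmetic, without token subsampling. Layer normalizations have learned gains and biases. Logarithms and normalizations have a floor $\varepsilon_0>0$, so that $\hat v=v/\max(|v|,\varepsilon_0)$. Outputs are then continuous on $X$. They are scalars unless stated otherwise.

**The surface form.** A one-hidden-layer GELU network maps the cosines $n\cdot g_k$ to a state $h\in\mathbb R^C$. Each block computes $\tilde h=\mathrm{LN}(h)$ and $M$ scores $\lambda_s=\tau\cos(\tilde h,p_s)$, with $\tau=10$. The prototypes $p_s$ are learned vectors, corrected by weighted means of the states. A score $\lambda$ defines an anchor and its relations to a token:
$$a=\frac{\mathbb E[e^\lambda x]}{\mathbb E[e^\lambda]},\qquad b=\frac{\mathbb E[e^\lambda n]}{\mathbb E[e^\lambda]},\qquad \rho=x-a,\tag{3}$$
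$$\xi=\big(|\rho|,\ \log|\rho|,\ \hat\rho\cdot g_k,\ \hat\rho\cdot n,\ \hat\rho\cdot\hat b,\ n\cdot\hat b\big).\tag{4}$$

A linear function of $\xi$ refines each score. The refined scores pool $\tilde h$ into slice states, which pass through a residual MLP. The token then adds a linear function of $\tilde h$ and of mixtures of the slice states and of the relations. A residual GELU network with $4C$ hidden units ends the block.

A scalar output is affine in the last normalized state. A vector output combines the $g_k$, the normal $n$, and the direction to $x$ from a mixture of anchors.

**The interior form.** A *query* consists of a surface and a point $y$ with a unique closest point on it. Let $\delta$ be the signed distance at $y$ and $\nu$ its gradient. The query passes through the blocks as the token $(y,\nu)$ would, with an embedding that also receives $\delta$. After each block it adds *boundary reads*
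$$\frac{\mathbb E[e^{\kappa(\iota)+\langle\mathbf q,\mathbf k\rangle}v]}{\mathbb E[e^{\kappa(\iota)+\langle\mathbf q,\mathbf k\rangle}]}.\tag{5}$$
Here $\mathbf q$ comes from the query's state, and $\mathbf k,v$ from the state at $(x,n)$. The kernel $\kappa$ is an MLP, which we allow to grow. With $\rho=y-x$, its input is
$$\iota=\big(|\rho|,\ \log|\rho|,\ \log(|\rho|/|\delta|),\ \hat\rho\cdot n,\ \hat\rho\cdot\nu,\ \nu\cdot n,\ \hat\rho\cdot g_k,\ n\cdot g_k\big).$$
We use the exact read, without the tree.

## 4 Guarantees

Call two cases *indistinguishable* if the output of every surface-form network has the same distribution over both. Proofs are in Appendix A.

**Theorem 1 (What the surface form computes).** *Fix any number $M\ge1$ of slices, and let width and depth be arbitrary.*

*(i) Two tokens receive equal outputs from every network if and only if their views are equal. Two cases are indistinguishable if and only if their views are equal.*

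*(ii) A continuous function on a compact subset of $X$ is a uniform limit of networks if and only if it depends only on the view.*

*(iii) Let $P$ be a Borel probability measure on $X$. A function in $L^2(P)$ is a limit of networks if and only if, on a set of full measure, it depends only on the view. In that event $2c+2$ blocks suffice.*

In three dimensions, Sharpe's twelve blocks therefore reach the full mean-square closure as the width grows. The next theorem says when the view determines the boundary.

**Theorem 2 (The threshold).**

*(i) If $\dim V(\mu)\ge d-1$, the view determines a token up to congruence. In particular, if $c\le1$, every continuous invariant function on $X$ is a uniform limit of networks.*

*(ii) Let $c=2$. A connected real-analytic surface is congruent to every connected surface from which it is indistinguishable. For every distribution carried by a Borel set of connected real-analytic surfaces, networks with six blocks approximate in mean square every square-integrable invariant scalar field and equivariant vector field.*

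*(iii) Both statements are sharp. For every $c\ge2$ there are indistinguishable, non-congruent, strictly convex surfaces. For every $c\ge3$ there are indistinguishable, non-congruent, connected real-analytic surfaces.*

Clause (i) also covers most bodies in a three-dimensional flow. If the inflow direction $g$ is not a principal axis, then $V(\mu)$ contains the independent vectors $g$ and $\mathbb E[(x\cdot g)x]$. Mirror symmetry, as in a car, then causes no loss.

Clause (ii) covers an analytic propeller, although all its anchors are collinear. A surface with the same view is an envelope of rotated and reflected copies of the propeller. The proof shows that this envelope must be one of the copies.

**The boundary read.** A query enlarges the anchor space to
$$V_q=V(\mu)+\operatorname{span}(y,\nu).$$
Define its view to be $(V(\mu),\mu^{V_q},y,\nu,\delta)$, again up to $H$.

**Theorem 3 (What the interior form computes).**

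*(i) A continuous function on a compact set of queries is a uniform limit of networks if and only if it depends only on the view.*

*(ii) The view determines a query up to congruence if $c\le1$. For $d\le3$ and any $K$, it also does so among connected real-analytic surfaces.*

*(iii) For every $c\ge2$, there are queries with equal views on two non-congruent strictly convex surfaces.*

## 5 Counterexamples

### 5.1 A Sphere with Four Bumps

Let $c\ge2$, and let $e(t)$ be a unit-speed great circle in $G^\perp$. Raise four identical, smooth, round bumps of angular radius less than $\pi/12$ on the unit sphere, low enough to preserve strict convexity. On $\Gamma$ their centers are $\pm e(\pi/6)$ and $\pm e(\pi/3)$. On $\Gamma'$ they are $\pm e(\pi/6)$ and $\pm e(-\pi/3)$.

The two bump axes meet at $30^\circ$ on $\Gamma$ and at $90^\circ$ on $\Gamma'$, so the surfaces are not congruent. Both are preserved by the map that negates $G^\perp$ and fixes $G$. By (2), both anchor spaces equal $G$.

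Let $\sigma\in H$ be the reflection that reverses $e(\pi/2)$. The two area measures differ by $\Delta-\sigma\Delta$, where $\Delta$ is the measure of the second pair of bumps minus that of the caps they replace. Their averages over any group containing $\sigma$ therefore agree, and the surfaces are indistinguishable.

A query at $y=2e(0)$ has $V_q=G+\mathbb Re(0)$, which $\sigma$ fixes. Its two views are equal as well. This proves Theorem 3(iii) and the first half of Theorem 2(iii). The surfaces have equal area and volume, so supplying these as global scalars would not help.

### 5.2 A Ring and a Cage

Let $c\ge3$. Let $\gamma$ be a simple closed unit-speed curve on the unit sphere of a three-dimensional subspace $U\subseteq G^\perp$, with $\int\gamma\,ds=0$. We show that its tube of radius $\varepsilon$, whenever embedded, has a view that does not depend on $\gamma$.

Put $e=\gamma\times\gamma'$, so that $\gamma''=-\gamma+\kappa_g e$, where $\kappa_g$ is the geodesic curvature. The tube is parametrized by
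$$n=u_1\gamma+u_2e+u_3,\qquad x=\gamma+\varepsilon n,\qquad dS=\varepsilon^{d-2}(1+\varepsilon u_1-\varepsilon\kappa_gu_2)\,ds\,du,$$
where $u=(u_1,u_2,u_3)$ ranges over the unit sphere of $\mathbb R^2\oplus U^\perp$.

Since $|x|^2=1+2\varepsilon u_1+\varepsilon^2$ and $x\cdot n=u_1+\varepsilon$, an $H$-invariant $f$ depends only on $u_1$ and the projection of $u_3$ to $G$. The curvature term is odd in $u_2$, so $\mathbb Ef$ does not depend on $\gamma$.

The components of $\mathbb E[fx]$ and $\mathbb E[fn]$ in $U$ are combinations of
$$\int\gamma\,ds=0\qquad\text{and}\qquad\int\kappa_ge\,ds=\int(\gamma''+\gamma)\,ds=0 .$$
Their components orthogonal to $U+G$ vanish by symmetry in $u_3$. Thus the tube is centered, $G$ is balanced, and all these tubes have the same view.

In particular, take the equator and, for $m\ge3$, the analytic curve
$$\gamma_1(t)=\frac{(\cos t,\ \sin t,\ \sin mt)}{\sqrt{1+\sin^2mt}}.\tag{6}$$
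This curve is preserved by a rotation through $\pi/m$ followed by reflection in the equatorial plane. That map fixes no nonzero vector, so the centroid of $\gamma_1$ is zero. For large $m$ the two tubes have different areas, which completes Theorem 2(iii). Without a global direction, ISLA confuses a ring with a wire cage.

### 5.3 Two Coils

Let $d=3$, with one global direction along the axis of $\mathbb C\times\mathbb R$. Let $\chi_1,\chi_2$ be smooth $2\pi$-periodic functions with unit integral over a period, supported in $(0,\pi)$ and $(\pi,2\pi)$ modulo $2\pi$. For $m\ge3$, define
$$\gamma_\pm(s)=\big((2+\cos s)e^{i\varphi_\pm(s)},\ \sin s\big),\qquad \varphi_\pm'=\Big(\frac\pi2+\frac\pi m\Big)\chi_1\pm\Big(\frac\pi2-\frac\pi m\Big)\chi_2 .\tag{7}$$
Each turn advances the azimuth by $\pi$ on $\gamma_+$ and by $2\pi/m$ on $\gamma_-$. These are toroidal coils with $2$ and $m$ turns. By (2), the anchor space of either tube is the axis.

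All first half-turns, on both coils, are images of one arc under $H$. The same holds for all second half-turns, using reflections. Thin tubes of equal radius therefore have the same normalized average, and the surface form cannot count their turns.

### 5.4 The Error on Laplace's Equation

For a surface $\Gamma\subset\mathbb R^3$, let $u$ be harmonic outside $\Gamma$, equal to $1$ on $\Gamma$, and zero at infinity. The target field is the flux $\psi=-\partial_nu$.

**Theorem 4 (No better than zero).** *Let $d=3$ and $K\in\{0,1\}$. For every $m\ge3$ there are connected surfaces $\Gamma_0,\Gamma_1$, real-analytic if $K=0$, on which the predictions $\tilde\psi_0,\tilde\psi_1$ of every surface-form network satisfy*
$$\max_{i=0,1}\frac{\|\tilde\psi_i-\psi_i\|_{L^2(\Gamma_i)}}{\|\psi_i\|_{L^2(\Gamma_i)}}\ \ge\ 1-O\Big(\frac{\log m}{\sqrt m}\Big),$$
*with an absolute implied constant.*

The surfaces are the tubes of Sections 5.2 and 5.3. The strands of the long wire screen one another, which lowers its flux but leaves its view unchanged.

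### 5.5 Swirl

Let $d=3$ and $K=1$, and let the boundary be preserved by a nontrivial rotation about the inflow axis. All anchors then lie on that axis. Suppose that the point closest to a query lies inside a patch of revolution, such as a hub or a round duct. Then $g$, $\nu$ and the direction from any anchor lie in one plane through the axis. The predicted velocity at that query has zero azimuthal component for all weights, whatever the pitch of the blades.

## 6 Related Work

Distance-based message passing is incomplete (Pozdnyakov and Ceriotti, 2022), and global vector features degenerate on symmetric inputs (Cen et al., 2024). The closest precursor of the anchor space is the set of weighted barycenters of Li et al. (2025). They show that all-pairs distance networks identify a cloud whenever this set has two points. Cen et al. (2025) obtain completeness from four non-coplanar virtual nodes of the kind used by Zhang et al. (2025). Blum-Smith et al. (2024) obtain universality from linearly many features outside a null set. These are sufficient conditions. Theorem 1 gives a necessary and sufficient one for a linear-cost model, and Theorem 2 resolves the degenerate inputs.

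Dym et al. (2026) prove completeness on all clouds with vector features and all-pairs messages. Our term "balanced" follows their color-balanced clouds, which satisfy a condition like (1) around each point.

The approximation arguments use known ideas: universality from global averaging (Lanthaler et al., 2023), the passage from separation to approximation (Chen et al., 2019; Pacini et al., 2025), and generic choices of analytic parameters (Amir et al., 2023). Section 5.1 moves bumps in the manner of the examples of Mémoli and Needham (2022) for distance distributions. The cancellation of curvature in Section 5.2 is that of Hotelling's (1939) tube formula. Lemma 4 is a form of the classical argument for envelopes; in the plane it corresponds to recovering a curve from its pedal equation.

## 7 Limitations and Conclusion

**Limitations.** The results concern representation, and they bound neither the width nor the training cost. Uniform approximation is proved for scalar outputs and unbounded depth. We do not treat boundary data, several conditions, token draws or the tree. The counterexamples have exactly degenerate anchors, although by continuity each fixed network also gives nearly equal output distributions on nearby shapes and fine meshes.

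**Conclusion.** ISLA is universal precisely when its global directions span at least a hyperplane. With one direction fewer, the normals make up the difference on connected analytic surfaces, but not on smooth ones. In three dimensions, declaring a second independent direction removes the obstruction for scalar fields and keeps the linear cost.

## A Proofs

For vectors $w_1,\dots,w_k$ with span $W$, write
$$F[w](z)=\big(|x|^2,\ x\cdot n,\ (x\cdot w_i,\ n\cdot w_i)_{i\le k}\big).$$
This determines the projections of $x$ and $n$ to $W$ and the Gram matrix of their projections to $W^\perp$. Its level sets are therefore the $O_W$-orbits. Consequently every continuous $O_W$-invariant function is a continuous function of $F[w]$, and the law of $F[w]$ determines $\mu^W$.

We use the Stone–Weierstrass theorem in the following form. The closure of a unital algebra of continuous functions on a compact space consists of the continuous functions that agree at any two points at which all members of the algebra agree.

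### A.1 Proof of Theorem 1

**Lemma 1.** *Let $V$ be balanced for $\mu$ and $\mu'$, with $\mu^V=\mu'^V$. In every block the two cases have the same anchors, which lie in $V$, and the same slice states. Their token states are the same $O_V$-invariant function of $z$.*

*Proof.* The claim about states holds initially because $G\subseteq V$. Suppose it holds at the input of a block. An $O_V$-invariant function has the same mean in both cases, so the prototypes and scores agree.

By (1), the vectors in (3) lie in $V$. They are therefore unchanged when $x$ and $n$ are replaced by their projections to $V$. These projections are $O_V$-invariant, so the anchors agree. Since $O_V$ fixes $a$, $b$ and the $g_k$, the relations (4) are $O_V$-invariant. The rest of the block consists of pointwise maps and means of $O_V$-invariant functions. ∎

Outputs are invariant under $H$, so equal views give equal outputs. For the converse we use an idealized network.

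A *program* keeps a finite list of continuous functions on $X$, its *features*. It starts from continuous functions of the cosines $n\cdot g_k$. Each step first appends one of the following:

- **(A)** the means of the present features;
- **(B)** the relations (4) for a score $\lambda$ that is a present feature with $|\lambda|\le1$.

The step then appends finitely many continuous functions of the list.

**Lemma 2.** *Every feature of a program with $D$ steps is a uniform limit on $X$ of networks with $D$ blocks and $M$ slices.*

*Proof.* Store each feature in two channels with opposite signs. Store constants $\pm\Lambda$ in two more channels, and keep the remaining channels zero. The state then has mean zero and variance $(2\Lambda^2+O(1))/C$.

Give each layer normalization gain zero on the two large channels and gains proportional to $\Lambda$ elsewhere. As $\Lambda\to\infty$, it converges uniformly to any prescribed coordinatewise affine map of the other channels.

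Set the prototype correction, the score refinement and the slice MLP to zero, and make all prototypes equal. The slices then coincide.

For (A), let $\tilde h$ contain the features and a constant $1$, and point the prototype along a channel where $\tilde h=0$. The score is zero, so the slice state holds the means. The read-back copies them to unused channels.

For (B), first append $f=\lambda/\sqrt{\tau^2-\lambda^2}$ at the preceding stage. Let $\tilde h$ have the two nonzero entries $f$ and $1$, and point the prototype along the first. The score is $\tau f/\sqrt{1+f^2}=\lambda$. The read-back copies $\xi$ to unused channels.

The embedding and the token MLPs supply the continuous functions, since one hidden layer with a continuous nonpolynomial activation approximates every continuous function uniformly on compact sets (Leshno et al., 1993). Each operation preserves uniform convergence of bounded features, so errors can be made arbitrarily small by induction over the steps. Choose the approximants first, then $C$ large enough to hold them, and then $\Lambda$. ∎

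Extra blocks can be set to the identity.

**Lemma 3.** *There are programs with $2c+1$ steps, indexed by $\eta$ in a product of balls, that compute $F=F[w]$ for a list of vectors $w=w(\mu,\eta)$ beginning with $g_1,\dots,g_K$. Call $\eta$ good for $\mu$ if these vectors span $V(\mu)$.*

*(a) For each $\mu$, almost every $\eta$ is good.*

*(b) If $\eta$ is good for $\mu$ and $\mu'$, and $F$ has the same law under both, then the cases have equal views. If also $F(\mu,z)=F(\mu',z')$, then so do the tokens.*

*Proof.* Start with (B) at $\lambda=0$. Then $a=0$, and we obtain $F[g]$.

Next perform $c$ rounds. In round $j$, take $\lambda=\eta_j\cdot F[w]$ for the present list $w$, with $\eta_j$ in a ball small enough that $|\lambda|\le1$ on $X$. We append the vectors $a,b$ of (3) to the list in two steps.

A step (B) gives $|x-a|^2$, $(x-a)\cdot n$, $(x-a)\cdot\hat b$ and $n\cdot\hat b$. Since $\mathbb Ex=0$, a step (A) then gives
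$$|a|^2=\mathbb E|x-a|^2-\mathbb E|x|^2,\qquad a\cdot\hat b=-\mathbb E[(x-a)\cdot\hat b],\qquad \frac{|b|^2}{\max(|b|,\varepsilon_0)}=\frac{\mathbb E[e^\lambda\,n\cdot\hat b]}{\mathbb E[e^\lambda]}.$$
The last quantity determines $|b|$ continuously. Hence $x\cdot a$, $n\cdot a$, $x\cdot b$ and $n\cdot b$ are continuous functions of the features.

(a) By (1) and induction, the span $W$ of the list always lies in $V(\mu)$. In round $j$, the projections to $W^\perp$ of
$$\mathbb E[e^{\eta_j\cdot F[w]}x]\quad\text{and}\quad\mathbb E[e^{\eta_j\cdot F[w]}n]$$
are analytic in $\eta_j$. If both vanish identically, differentiation gives (1) for $W$ and all polynomials in $F[w]$. By density, $W$ is then balanced, so $W=V(\mu)$. Otherwise $\dim W$ increases for almost every $\eta_j$. It can increase at most $c$ times.

(b) The law of $F$ determines the Gram matrix of the list. Indeed, the products $g_k\cdot g_l$ are fixed, and for any vector $w_i$ in the list,
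$$a\cdot w_i=\frac{\mathbb E[e^\lambda\,x\cdot w_i]}{\mathbb E[e^\lambda]},\qquad b\cdot w_i=\frac{\mathbb E[e^\lambda\,n\cdot w_i]}{\mathbb E[e^\lambda]}.$$
Some orthogonal map therefore carries one list to the other. It fixes the $g_k$, so it belongs to $H$.

After applying it, the cases have the same list, the same anchor space $V$ and the same law of $F[w]$. Thus $\mu^V=\mu'^V$. If also $F[w](z)=F[w](z')$, an element of $O_V$ carries $z$ to $z'$ and preserves $V$ and $\mu^V$. ∎

**Clause (i).** Given two cases, choose $\eta$ good for both. One further step (A) computes any finite set of moments of $F$, and the moments determine its compactly supported law. Lemmas 2 and 3 show that equal outputs imply equal token views. Applying Lemma 2 to monomials in $F$ shows likewise that equal output distributions imply equal case views. Lemma 1 gives both converses.

**Clause (ii).** Programs can be concatenated, so their features form a unital algebra. Apply Stone–Weierstrass and clause (i).

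**Clause (iii).** Necessity follows from Lemma 1 by passing to an almost everywhere convergent subsequence. For sufficiency, truncation lets us assume that the target $Y$ is bounded.

Goodness is a Borel condition on $(\mu,\eta)$, since it amounts to (1) for countably many monomials. By Fubini's theorem, one $\eta$ is good for $P$-almost every token's case.

By Lusin's theorem, there is a compact set of measure arbitrarily close to one on which $\eta$ is good and $Y$ is continuous and depends only on the view. There, by Lemma 3(b) and Stone–Weierstrass, $Y$ is uniformly close to a polynomial in $F$ and finitely many of its moments. Clip this polynomial at $\pm\|Y\|_\infty$. The result is a feature of a program with $2c+2$ steps, and Lemma 2 applies. ∎

### A.2 Proof of Theorem 2

**Clause (i).** It suffices to show that $\mu^V=\mu$. This is clear if $V=\mathbb R^d$. Otherwise $V=e^\perp$, and $O_V$ consists of the identity and one reflection.

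A polynomial in $(x,n)$ that is odd under this reflection has the form $(x\cdot e)f_1+(n\cdot e)f_2$, with $f_1,f_2$ even. Its mean is zero by (1). Hence $\mu$ is reflection-invariant, and $\mu^V=\mu$. Universality follows from Theorem 1(ii).

**Contacts.** Let $W$ have codimension two. Let $J$ vanish on $W$ and rotate $W^\perp$ by a right angle. Put
$$\omega(z)=n\cdot Jx,$$
and note that $|\omega|$ is $O_W$-invariant. For surfaces $\Gamma,\Gamma'$, call $(R,x)\in O_W\times\Gamma'$ a *contact* if $Rx\in\Gamma$ and the normal of $\Gamma$ there is $Rn(x)$. The contacts form a compact set.

**Lemma 4.** *Let $x_0\in\Gamma'$ satisfy $\omega\ne0$. There are a connected neighborhood $U$ of $x_0$ in $\Gamma'$, finitely many $R_i\in O_W$, and smooth functions $t_i$ on $U$, such that every contact $(R,x)$ with $x\in U$ satisfies*
$$R=e^{t_i(x)J}R_i\quad\text{and}\quad dt_i(x)=0$$
*for some $i$. If both surfaces are analytic, so are the $t_i$.*

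*Proof.* Let $s$ be the signed distance to $\Gamma$. At a contact $(R,x)$,
$$\partial_t\,s(e^{tJ}Rx)\big|_{t=0}=Rn\cdot JRx=\pm\omega .$$
Near a contact $(R,x_0)$, the implicit function theorem therefore solves $s(e^{tJ}Rx)=0$ uniquely as $t=t(x)$.

The contacts over $x_0$ are thus isolated, hence finite in number. By compactness, the corresponding graphs contain all contacts over a small $U$, on which we may assume $\omega\neq0$.

Differentiate $s(e^{t_i(x)J}R_ix)=0$ along $\Gamma'$ at a contact. This gives $\pm\omega\,dt_i+n\cdot dx=0$. Since $n\cdot dx=0$ on $\Gamma'$, we get $dt_i=0$. ∎

We also use unique continuation: two connected analytic surfaces that share a nonempty open piece coincide. Indeed, the set where their germs agree is open. It is also closed, because near a limit point both are analytic graphs over a common tangent plane.

**Lemma 5.** *Let $W$ have codimension at most two. Let $\Gamma,\Gamma'$ be connected surfaces with equal $O_W$-averages, and let $\Gamma$ be analytic. Then $\Gamma'=R\Gamma$ for some $R\in O_W$.*

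*Proof.* The averages have equal supports, so every point of $\Gamma'$ has a contact. We first show that a dense set of points of $\Gamma'$ have neighborhoods lying in some copy $R\Gamma$.

In codimension at most one, $O_W$ is finite. Then $\Gamma'$ is a finite union of the closed sets $\Gamma'\cap R\Gamma$, and the union of their interiors is dense.

In codimension two, $|\omega|$ has the same law on both surfaces. Suppose first that $\omega\equiv0$ on $\Gamma$. Then the field $Jx$ is tangent to both surfaces, so both are rotation-invariant. The $O_W$-orbit of a point equals its rotation orbit. Hence $\Gamma=O_W\Gamma=O_W\Gamma'=\Gamma'$, and the lemma holds.

Otherwise analyticity gives $\omega\ne0$ almost everywhere on $\Gamma$, and hence on $\Gamma'$. Near such a point of $\Gamma'$, apply Lemma 4. The finitely many relatively closed sets
$$E_i=\{x\in U:(e^{t_i(x)J}R_i,x)\text{ is a contact}\}$$
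cover $U$, so the union of their interiors is dense in $U$. On the interior of $E_i$ we have $dt_i=0$, so $t_i$ is locally constant. There $\Gamma'$ lies locally in one copy of $\Gamma$, as claimed.

Next we show that $\Gamma'$ is analytic. By compactness of $\Gamma$ and the analytic implicit function theorem, there is a constant $B$ with the following property. Whenever a rigid copy of $\Gamma$ is locally the graph of a function $f$, at each point where $|\nabla f|\le1$ we have
$$|\partial^\alpha f|\le B^{|\alpha|}\alpha!\qquad\text{for all }|\alpha|\ge1 .$$
Write $\Gamma'$ near any of its points as a smooth graph of slope at most one. These bounds hold on a dense set, and by continuity everywhere. So $\Gamma'$ is analytic. It shares an open piece with some $R\Gamma$, and unique continuation gives $\Gamma'=R\Gamma$. ∎

**Clause (ii): surfaces.** If $c=2$, every anchor space has codimension at most two. The first assertion follows from Theorem 1(i) and Lemma 5.

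**Clause (ii): scalar fields.** Call a token *regular* if $z\in\operatorname{supp}\mu$ and every $R\in H$ with $Rz\in\operatorname{supp}\mu$ preserves $\mu$.

Almost every token of a connected analytic surface is regular. To see this, take $W=G$. If $\omega\equiv0$, all of $H$ preserves the surface. Otherwise cover almost all of it by countably many neighborhoods from Lemma 4, with $\Gamma'=\Gamma$. A nonconstant analytic $t_i$ has a null critical set. If $t_i$ is constant, then $e^{t_iJ}R_i$ maps an open piece of $\Gamma$ into $\Gamma$, and so preserves $\Gamma$. Outside a null set, every contact therefore comes from a symmetry.

Among tokens with $z\in\operatorname{supp}\mu$, the irregular ones form the projection of a Borel set of triples $(\mu,z,R)$. This set is universally measurable, so by Fubini's theorem it is null for the given distribution.

Two regular tokens with equal views are congruent. If $V(\mu)\ne G$, this is clause (i). Otherwise move one token so that $z=z'$ and $\mu^G=\mu'^G$. Lemma 5 gives $R\in H$ with $R\mu'=\mu$. Then $Rz\in\operatorname{supp}\mu$, so $R\mu=\mu$ and $\mu'=\mu$.

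An invariant field thus depends only on the view on a set of full measure. Theorem 1(iii) applies with six blocks.

**Clause (ii): vector fields.** Point the prototypes of the output head along a zero channel, so that its anchors are at the origin. Its basis then contains the $g_k$, $n$ and $\hat x$. These span $\mathbb R^d$ wherever $\omega\ne0$.

If instead $\omega\equiv0$, then for $x\notin G$ the reflection in $G+\mathbb Rx$ fixes the token. An equivariant vector there lies in $G+\mathbb Rx$.

In both cases the field lies almost everywhere in the span of the basis. Its least-norm coefficients are measurable and invariant. Set them to zero where their norm exceeds a large constant, which changes the field arbitrarily little in mean square. Then apply the scalar result to all coefficients at once.

Clause (iii) was proved in Sections 5.1 and 5.2. ∎

### A.3 Proof of Theorem 3

**Equal views give equal outputs.** Align the two views by an element of $H$. Since $O_{V_q}\subseteq O_V$, the averages $\mu^V$ also agree, and Lemma 1 applies. The integrands in (5) are $O_{V_q}$-invariant functions of $(x,n)$. By induction over the blocks, the query states agree.

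**Equal outputs give equal views.** With the reads set to zero, a query computes $\delta$ and every program feature at $(y,\nu)$. By Lemma 3, we may align the two queries so that $V$, $\mu^V$, $y$, $\nu$ and $\delta$ agree. For a good $\eta$, the lists $w$ then agree as well.

Now use one read with $\mathbf q=0$. Its value $v$ can approximate any continuous $O_V$-invariant function. Its kernel can approximate $\log(T+\phi)$, where $T$ is a large constant and $\phi$ is any continuous function of
$$I=\big(|y-x|^2,\ (y-x)\cdot n,\ (y-x)\cdot\nu,\ \nu\cdot n\big).$$
In the limit the read equals
$$\mathbb Ev+\frac{\operatorname{Cov}(\phi,v)}{T+\mathbb E\phi}.$$
Equality for all large $T$ shows that $\operatorname{Cov}(\phi,v)$ agrees in the two cases. So does $\mathbb E\phi$, whenever this covariance is nonzero for some $v$.

Let $y_V$ be the projection of $y$ to $V$, and take $\phi_0=|y-x|^2$ and $v_0=|y_V-x|^2$. Their difference is a constant minus $2x\cdot(y-y_V)$. By (1),
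$$\operatorname{Cov}(\phi_0,v_0)=\operatorname{Var}v_0 .$$
If this variance is zero, both surfaces are the same sphere, and we are done.

Otherwise $\mathbb E\phi_0$ agrees. For any $\phi$, some $\phi+t\phi_0$ has nonzero covariance with $v_0$, so $\mathbb E\phi$ agrees too. Hence all means $\mathbb E[\phi v]$ agree, and $(I,F[w])$ has the same joint law in both cases. This pair determines $F[w,y,\nu]$, so $\mu^{V_q}=\mu'^{V_q}$.

**Approximation.** Successive blocks can store finitely many such reads, and one more token MLP can combine them with program features. The resulting limits form a unital algebra, and Stone–Weierstrass gives (i).

For (ii), the case $c\le1$ follows from Theorem 2(i). If $d\le3$, then $V_q$ contains $\nu$ and has codimension at most two. Lemma 5 supplies an element of $O_{V_q}$ that carries one surface to the other, and it fixes the query point. Clause (iii) was proved in Section 5.1. ∎

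### A.4 Proof of Theorem 4

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. For $K=0$, let $\gamma_0$ be the equator and $\gamma_1$ the curve (6). For $K=1$, let $\gamma_0=\gamma_+$ and $\gamma_1=\gamma_-$ from (7). In both cases the curves lie in a ball of radius $3$. The curve $\gamma_0$ has diameter at least $1$ and length $\ell_0\lesssim1$, and $\gamma_1$ has length $\ell_1\ge m$.

**The tubes are embedded.** By Federer (1959, Theorem 4.18), a closed embedded curve has reach at least $r$ if, for any two of its points $p,p'$, the distance from $p'$ to the tangent line at $p$ is at most $|p-p'|^2/(2r)$. Tubes of smaller radius are embedded.

On the curve (6), points whose parameters differ by $h\in[-\pi,\pi]$ are at distance $\gtrsim|h|$. Also $|\gamma_1''|\lesssim m^2$. Its reach is therefore $\gtrsim m^{-2}$.

On either coil, $|\gamma'|$ and $|\gamma''|$ are $\lesssim1$. Compare the parameters $s$ and $s+2\pi j+h$, with $|h|\le\pi$. Their distance is $\gtrsim|h|$, as one sees in the meridian half-plane. If $j$ is a multiple of the number of turns, the distance to the tangent line is $\lesssim h^2$. Otherwise the two points are also at distance at least $4/m-O(|h|)$, hence $\gtrsim1/m$. The reach is therefore $\gtrsim1/m$.

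Let $\Gamma_i$ be the tube around $\gamma_i$ whose radius $\varepsilon$ is a small absolute multiple of $m^{-2}$. Its area is $2\pi\varepsilon\ell_i$. The total flux is $4\pi\operatorname{cap}_i$, where $\operatorname{cap}_i$ is the Newtonian capacity of the solid tube, normalized so that a ball has capacity equal to its radius. Norms below use normalized area.

**The long wire.** Each point of $\Gamma_1$ is touched by a ball $B(p,\varepsilon)$ inside the solid tube. The maximum principle gives $u(x)\ge\varepsilon/|x-p|$ outside the tube, with equality at the touching point. Hence $0\le\psi_1\le1/\varepsilon$.

The tube lies in a ball of radius $4$, so $\operatorname{cap}_1\le4$. Therefore
$$\|\psi_1\|^2\le\frac1\varepsilon\cdot\frac{16\pi}{2\pi\varepsilon m}=\frac8{\varepsilon^2m}.$$

**The short wire.** Let $N=\lceil1/(2\varepsilon)\rceil$. Choose points $p_0,\dots,p_{N-1}$ on $\gamma_0$ with $|p_j-p_0|=2\varepsilon j$. Put mass $1/N$ uniformly on the sphere of radius $\varepsilon$ around each. By Newton's theorem, this measure has energy at most
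$$\frac1{N^2}\Big(\frac N\varepsilon+\sum_{i\ne j}\frac1{2\varepsilon|i-j|}\Big)\lesssim\log m .$$
Capacity is the reciprocal of the least energy of a probability measure on the solid tube. Thus $\operatorname{cap}_0\gtrsim1/\log m$, and
$$\|\psi_0\|\ge\mathbb E\psi_0\gtrsim\frac1{\varepsilon\log m}.$$

**The error.** The two estimates give
$$\varrho=\|\psi_1\|/\|\psi_0\|\lesssim(\log m)/\sqrt m .$$
The tubes have the same $\mathbb E|x|^2$ after centering, hence the same length unit, so normalization leaves this ratio unchanged.

By Sections 5.2 and 5.3 and Theorem 1(i), the two predictions have the same norm $t$. If both relative errors are at most $E$, then
$$(1-E)\|\psi_0\|\le t\le(1+E)\|\psi_1\| .$$
Hence $E\ge(1-\varrho)/(1+\varrho)\ge1-2\varrho$. ∎
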